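# Top-Two Thompson Sampling without Tuning: Optimal Total Cost in Multiparameter and Nonparametric Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qin and Russo determine the optimal logarithmic cost of experimenting and then deploying an arm when outcomes follow a one-parameter exponential family. They state that top-two Thompson sampling attains this cost if its exploitation rate is tuned to the instance. Their full paper proves efficiency, also without tuning, for Gaussian outcomes, and leaves other families open. We remove both the tuning and the one-parameter restriction. Our results cover every regular finite-dimensional exponential family, with any proper prior of full support and any continuous quality measure without local extrema. They also cover all distributions on $[0,1]$ with mean in $(0,1)$, under a Dirichlet process prior of full support. The algorithm chooses between its top two arms according to posterior surprise per unit cost. With a population of $T$, it stops when the posterior probability of error falls to $1/T$. For positive continuous within-experiment costs, it attains the optimal constant on every instance with a unique best arm, even if other arms are tied. The Lai–Robbins form of the constant and the one-parameter family of optimal allocations both persist.

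**Keywords:** multi-armed bandits, top-two Thompson sampling, best-arm identification, exponential families, Dirichlet process

## 1. Introduction

Two kinds of algorithm reach the sharp limits of adaptive experimentation. Tracking rules estimate the instance, solve an allocation problem and follow its solution. Posterior sampling rules need only a Bayesian model, but their sharp guarantees have mostly been proved one outcome distribution at a time.

This matters for the model of Qin and Russo, which joins regret minimization and best-arm identification in a single cost. Their message is that one familiar algorithm serves a wide range of objectives. Yet experiments often have unknown variances, several endpoints or no credible parametric form, and the best exploitation rate depends on the unknown instance.

We study their model with richer outcomes. There are $K\ge2$ arms and $T$ individuals. Arm $i$ produces independent outcomes from an unknown distribution $\theta_i$ in a known class $\Xi$, and its quality is $\mu_i=\mu(\theta_i)$. Let $\Theta\subset\Xi^K$ be the set of instances $\boldsymbol\theta$ whose best arm $I^*$ is unique. An algorithm measures arms $I_0,\ldots,I_{\tau-1}$, stops at $\tau\le T$, and gives arm $\hat I_\tau$ to everyone left. Its cost is
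$$\mathrm{Cost}_{\boldsymbol\theta}(T,\mathtt{Alg})\triangleq\mathbb E\Big[\sum_{t<\tau}C_{I_t}(\boldsymbol\theta)+(T-\tau)\Delta_{\hat I_\tau}(\boldsymbol\theta)\Big].$$
The expectation is taken at the fixed instance. Our algorithm gives the arms independent priors $\Pi$, but the prior plays no part in the cost. We make three assumptions throughout.

**Assumption 1** *Each known function $C_i:\Xi^K\to(0,\infty)$ is measurable, and is continuous at every point of $\Theta$.*

**Assumption 2** *On $\Theta$, we have $\Delta_{I^*}(\boldsymbol\theta)=0$ and $\Delta_j(\boldsymbol\theta)>0$ for $j\ne I^*$.*

**Assumption 3** *One of the following holds.*

- *(E) $\Xi$ is a minimal exponential family of finite dimension, identified with its natural parameter space, which is open. The function $\mu$ is continuous and has no local maximum or minimum. The prior is a probability measure with full support.*
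- *(D) $\Xi$ consists of all distributions on $[0,1]$ with mean in $(0,1)$, under the weak topology, and $\mu$ is the mean. The prior is a Dirichlet process whose base measure has support $[0,1]$.*

**Example 1 (Length and regret)** *Take $\Delta_i=\max_k\mu_k-\mu_i$ and $C_i=c+\Delta_i$ with $c>0$. The cost is then total regret plus $c$ times expected length. Case (E) includes the regular one-parameter families of Qin and Russo. It also includes categorical outcomes, and Gaussian arms with unknown variances ranked by mean, by a quantile or by Sharpe ratio.*

## 2. Contributions and presentation of the main results

**Asymptotic performance limits.** Call an algorithm *uniformly good* if its cost is $o(T^a)$ for every $a>0$ and every $\boldsymbol\theta\in\Theta$. Following Qin and Russo, let $\mathrm{NC}^*_{\boldsymbol\theta}$ be the infimum of $\limsup_T\mathrm{Cost}_{\boldsymbol\theta}(T,\mathtt{Alg})/\log T$ over these algorithms. Define
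$$\mathrm{KL}^+(\theta,x)\triangleq\inf_{\lambda\in\Xi:\,\mu(\lambda)\ge x}\mathrm{KL}(\theta,\lambda),\qquad \mathrm{KL}^-(\theta,x)\triangleq\inf_{\lambda\in\Xi:\,\mu(\lambda)\le x}\mathrm{KL}(\theta,\lambda).$$
Sample sizes $n\in[0,\infty)^K$ provide evidence
$$Z_j(n_{I^*},n_j)\triangleq\min_{x\in[\mu_j,\mu_{I^*}]}\big\{n_{I^*}\mathrm{KL}^-(\theta_{I^*},x)+n_j\mathrm{KL}^+(\theta_j,x)\big\}$$
against arm $j\ne I^*$. We also write this as $Z_j(n)$, and set $Z(n)=\min_{j\ne I^*}Z_j(n)$. Let
$$V\triangleq\min\Big\{\sum_iC_i(\boldsymbol\theta)n_i:\ n\ge0,\ Z(n)\ge1\Big\}.\tag{1}$$
Call $n$ *balanced* if, for each $j\ne I^*$, $n_j$ is the least $y$ with $Z_j(n_{I^*},y)\ge1$. Balanced allocations are indexed by the single number $n_{I^*}$ and do not involve the costs.

**Theorem 1** *Under Assumptions 1–3, for every $\boldsymbol\theta\in\Theta$ there are $\bar x_j\in(\mu_j,\mu_{I^*}]$ such that*
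$$\mathrm{NC}^*_{\boldsymbol\theta}=V=\sum_{j\ne I^*}\frac{C_j(\boldsymbol\theta)}{\mathrm{KL}^+(\theta_j,\bar x_j)}.$$
*Every minimizer in (1) is balanced.*

This extends Theorem 1 of Qin and Russo and keeps the form of Lai and Robbins (1985). The lower bound is a standard change of measure. For equal costs, the counterpart of (1) is known in fixed-confidence identification (Garivier and Kaufmann, 2016; Agrawal et al., 2020; Degenne and Serré, 2026). Our main contribution is that untuned posterior sampling attains it.

**Universality without tuning.** Let $N_i(t)$ count the measurements of arm $i$ before period $t$, and let $m(t)=\min_iN_i(t)$. Write $\Pi_{i,n}$ for the posterior of arm $i$ after $n$ measurements, and $\Pi_i$ for its current posterior. A *draw* is a sample from $\Pi_1\times\cdots\times\Pi_K$. Its *winner* is its arm of highest quality, with ties broken by index.

In each period, the algorithm $\mathtt{TTTS}^*$ proceeds as follows.

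1. If some arm wins with posterior probability at least $1-1/T$, stop and deploy it.
2. Take a draw $\tilde{\boldsymbol\theta}$. Its winner $I$ is the *leader*.
3. Take a fresh draw $\boldsymbol\lambda$ conditioned on having a different winner. That winner $J$ is the *challenger*.
4. Compute the *surprises*
$$A=-\log\Pi_I\big(\mu\le\mu(\lambda_I)\big),\qquad B=-\log\Pi_J\big(\mu\ge\mu(\lambda_J)\big).$$
5. Measure $I$ with probability
$$\frac{1+m(t)h}{2+m(t)},\qquad\text{where}\quad h=\frac{A/C_I(\tilde{\boldsymbol\theta})}{A/C_I(\tilde{\boldsymbol\theta})+B/C_J(\tilde{\boldsymbol\theta})},\tag{2}$$
and otherwise measure $J$. Set $h=1/2$ if $A=B=0$.

Steps 2 and 3 are top-two Thompson sampling (Russo, 2020). The coin favors the arm that had to deviate more, per unit cost, to overturn the leader. The algorithm solves no allocation problem, evaluates no divergence, and never measures an arm outside the top two.

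**Theorem 2** *Under Assumptions 1–3, for every $\boldsymbol\theta\in\Theta$,*
$$\lim_{T\to\infty}\frac{\mathrm{Cost}_{\boldsymbol\theta}(T,\mathtt{TTTS}^*)}{\log T}=\mathrm{NC}^*_{\boldsymbol\theta}.$$
*Moreover, the expected post-experiment cost tends to zero.*

The closest result is in the full paper of Qin and Russo (2024), which proves that a cost-aware coin is efficient for Gaussian outcomes with known variance. Its Section 6.4 asks whether top-two Thompson sampling remains efficient in other exponential families. One obstacle is that Russo (2020) gives only almost sure convergence of the allocation, which does not control expected cost. Theorem 2 answers the question affirmatively, with the coin (2), in every finite dimension and in a nonparametric model.

For equal costs, Shang et al. (2020) and Jourdan et al. (2022) bound the expected length of top-two Thompson sampling with Gaussian and bounded outcomes, respectively. They fix the exploitation rate and assume that all means are distinct. Bandyopadhyay et al. (2024) attain the optimal length in one-parameter families with a deterministic top-two rule that uses forced exploration.

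Our coin builds on information-directed selection (You et al., 2023; Qin and You, 2023) and its cost-aware form in Qin and Russo (2024). Those rules use plug-in divergences, and we use posterior tail probabilities. The proof shows that the resulting cost shares follow an approximate exponentiated-gradient ascent on evidence per unit cost. We can therefore use the usual relative entropy potential (Kivinen and Warmuth, 1997), which requires neither smoothness of $Z_j$ nor uniqueness in (1).

A second ingredient is that the *expected* posterior odds against the truth decay exponentially. This justifies the uncorrected threshold $1/T$. Combined with a waiting-time argument from Agrawal and Goyal (2013), it also handles ties among suboptimal arms.

The guarantees hold at each fixed instance. We do not claim a uniform fixed-confidence guarantee, a rate of convergence, or results for improper priors.

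**Pareto frontier between regret and speed.** The same estimates settle the behavior of the original algorithm with a constant coin. Let $\mathtt{TTTS}^\beta$ replace (2) by $\beta\in(0,1)$, keeping the stopping rule.

**Theorem 3** *Under Assumptions 1–3, $\mathtt{TTTS}^\beta$ is uniformly good and its expected post-experiment cost tends to zero on $\Theta$. If $n$ is balanced for $\boldsymbol\theta\in\Theta$ and $\beta=n_{I^*}/\sum_in_i$, then $\mathbb E[N_i(\tau)]/\log T\to n_i$ for every $i$.*

**Corollary 4** *Consider Example 1 under Assumption 3, at an instance in $\Theta$. For a uniformly good algorithm, every finite limit point of (expected length, total regret)$/\log T$ is coordinatewise at least*
$$\Big(\sum_in_i,\ \sum_i(\mu_{I^*}-\mu_i)n_i\Big)$$
*for some balanced $n$. Every such pair is attained by some $\mathtt{TTTS}^\beta$.*

Thus a single exploitation rate still traces the frontier, even when each arm has infinitely many unknown parameters.

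## References

Shipra Agrawal and Navin Goyal. Further optimal regret bounds for Thompson sampling. In *AISTATS*, 2013.

Shubhada Agrawal, Sandeep Juneja, and Peter Glynn. Optimal δ-correct best-arm selection for heavy-tailed distributions. In *ALT*, 2020.

Agniv Bandyopadhyay, Sandeep Juneja, and Shubhada Agrawal. Optimal top-two method for best arm identification and fluid analysis. In *NeurIPS*, 2024.

Rémy Degenne and Gaëtan Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.

Ayalvadi Ganesh and Neil O'Connell. A large-deviation principle for Dirichlet posteriors. *Bernoulli*, 2000.

Aurélien Garivier and Emilie Kaufmann. Optimal best arm identification with fixed confidence. In *COLT*, 2016.

Marc Jourdan, Rémy Degenne, Dorian Baudry, Rianne de Heide, and Emilie Kaufmann. Top two algorithms revisited. In *NeurIPS*, 2022.

Jyrki Kivinen and Manfred Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 1997.

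Tze Leung Lai and Herbert Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

Tor Lattimore and Csaba Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

Chao Qin and Daniel Russo. Generalized objectives in adaptive experiments: The frontier between regret and speed. Extended abstract.

Chao Qin and Daniel Russo. Optimizing adaptive experiments: A unified approach to regret minimization and best-arm identification. arXiv:2402.10592, 2024.

Chao Qin and Wei You. Dual-directed algorithm design for efficient pure exploration. arXiv:2310.19319, 2023.

Daniel Russo. Simple Bayesian algorithms for best-arm identification. *Operations Research*, 2020.

Xuedong Shang, Rianne de Heide, Emilie Kaufmann, Pierre Ménard, and Michal Valko. Fixed-confidence guarantees for Bayesian best-arm identification. In *AISTATS*, 2020.

Wei You, Chao Qin, Zihao Wang, and Shuoguang Yang. Information-directed selection for top-two algorithms. In *COLT*, 2023.

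## Appendix A. The posterior of one arm

Under Assumption 3, $\mu$ is continuous and its range $\mu(\Xi)$ is an open interval. Beyond this, the later proofs use only the next proposition. Part (b) is a moment version of posterior large deviations (Ganesh and O'Connell, 2000; Russo, 2020).

**Proposition 5** *Let $\Pi_n$ be the posterior after $n$ observations from $\theta\in\Xi$.*

*(a) The functions $\mathrm{KL}^\pm(\theta,\cdot)$ are finite and continuous on $\mu(\Xi)$. The first is positive above $\mu(\theta)$, and the second is positive below it.*

*(b) For every $x\in\mu(\Xi)$ and $\varepsilon>0$, there is a square-integrable $W$ such that*
$$\big|\log\Pi_n(\mu\ge x)+n\,\mathrm{KL}^+(\theta,x)\big|\le\varepsilon n+W\quad\text{for all }n\ge0.$$
*The same holds for $\{\mu\le x\}$ and $\mathrm{KL}^-$.*

*(c) For every open neighborhood $O$ of $\theta$, there are $\kappa,\gamma>0$ such that $\mathbb E[\Pi_n(O^c)/\Pi_n(O)]\le\kappa e^{-\gamma n}$ for all $n\ge0$.*

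**Proof** We treat upper tails. Lower tails are symmetric.

*Part (a).* In case (E), write the densities as $\exp(\langle\lambda,s(y)\rangle-b(\lambda))$. Then
$$\mathrm{KL}(\theta,\lambda)=b(\lambda)-b(\theta)-\langle\nabla b(\theta),\lambda-\theta\rangle.$$
As a function of $\lambda\in\mathbb R^d$, this is lower semicontinuous, convex, infinite off $\Xi$, and zero only at $\theta$. Its sublevel sets are therefore compact subsets of $\Xi$. This gives attainment, positivity and left continuity of $\mathrm{KL}^+$. Right continuity holds because a minimizer is not a local maximum of $\mu$.

In case (D), $\mathrm{KL}^+$ is finite, as mixing $\theta$ with a point mass at 1 shows. It is convex in $x$, hence continuous. Pinsker's inequality gives positivity.

*Two likelihood estimates.* We first prove (b) and (c) in case (E), together with one extension needed for (D). In the extension, $\Xi$ is the open simplex of categorical distributions, $\Pi$ is Dirichlet, $\mu$ is linear and nonconstant, and the true $\theta$ may lie on the boundary. There $\mathrm{KL}^+$ is again continuous by convexity.

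Let $R_n(\lambda)$ be the likelihood ratio of $\lambda$ to $\theta$, and put $M_n(G)=\int_GR_n\,d\Pi$. For every $\lambda\in\Xi$, open $O\ni\lambda$ and $\varepsilon>0$, there is $\kappa>0$ such that
$$M_n(O)\ge\kappa e^{-\varepsilon n}R_n(\lambda)\quad\text{for all $n$ and all data.}\tag{3}$$
To see this, take a small simplex of natural parameters with $\lambda$ in its interior, and tiny balls around its vertices. The balls have positive prior mass, and $\lambda$ lies in the convex hull of their prior barycenters. Hence some probability measure $\nu\le\Pi/\kappa$ has barycenter $\lambda$ and is supported in $O\cap\{b\le b(\lambda)+\varepsilon\}$. Jensen's inequality under $\nu$ gives (3).

Inequality (3) extends to categorical $\lambda$ on the boundary. Indeed, mixing in weight $\eta$ of the uniform distribution multiplies the likelihood by at least $(1-\eta)^n$.

Next, let $e_n$ be the sup-norm distance between the sample average of $s$ and its expectation. In the categorical extension, take $s$ to be the vector of category indicators. For some constant $\kappa'$ and all $\lambda\in\Xi$,
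$$\big|n^{-1}\log R_n(\lambda)+\mathrm{KL}(\theta,\lambda)\big|\le\kappa'e_n\big(1+\mathrm{KL}(\theta,\lambda)\big).$$
In case (E), this holds because convexity gives $\|\lambda-\theta\|=O(1+\mathrm{KL}(\theta,\lambda))$. In the extension, the same bound holds for $|\log(\lambda_l/\theta_l)|$ whenever $\theta_l>0$. Consequently, for any nonempty measurable $G\subset\Xi$ and $\varepsilon>0$, there is $\eta>0$ with
$$M_n(G)\le\exp\big(-n\inf_{\lambda\in G}\mathrm{KL}(\theta,\lambda)+\varepsilon n\big)\quad\text{when }e_n\le\eta.\tag{4}$$

*Part (b).* The last $n$ with $e_n>\eta$ has exponential tails, since $s$ has a finite moment generating function near zero. After that time, bound the numerator of $\Pi_n(\mu\ge x)=M_n(\mu\ge x)/M_n(\Xi)$ by (4), and the denominator by (3) with $\lambda=\theta$. Up to that time, use $\Pi_n\le1$. This proves the upper estimate, after rescaling $\varepsilon$.

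For the lower estimate, continuity provides $\lambda\in\Xi$ with $\mu(\lambda)>x$ and $\mathrm{KL}(\theta,\lambda)\le\mathrm{KL}^+(\theta,x)+\varepsilon$. Apply (3) with $O=\{\mu>x\}$. It remains to note that
$$\sup_n\log M_n(\Xi)\qquad\text{and}\qquad\sup_n\big\{-\log R_n(\lambda)-n(\mathrm{KL}(\theta,\lambda)+\varepsilon)\big\}$$
have exponential tails. For the first, $M_n(\Xi)$ is a nonnegative supermartingale starting at one. The second is the maximum of a random walk with negative drift and a finite moment generating function near zero.

*Part (c).* The divergence $\mathrm{KL}(\theta,\cdot)$ is bounded away from zero off $O$. By (3) and (4), there is $\eta>0$ such that $M_n(O^c)/M_n(O)$ has a deterministic, exponentially decaying bound on $\{e_n\le\eta\}$.

For the complementary event, tilt $\theta$ by $e^{\pm\rho s_l}$, for each coordinate $s_l$ of $s$. For small fixed $\rho$, these finitely many tilts lie in $O$. If $e_n>\eta$, one of them has likelihood ratio at least $\exp(n(\rho\eta-O(\rho^2)))\ge e^{n\rho\eta/2}$. By (3), $M_n(O)\ge\kappa e^{n\rho\eta/4}$ on this event. Since $\mathbb EM_n(O^c)\le1$, the event contributes at most $\kappa^{-1}e^{-n\rho\eta/4}$ to the expected odds.

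*Case (D).* Partition $[0,1]$ into $k$ equal intervals. The posterior of their probabilities is the Dirichlet posterior of the categorical model just treated. For large $k$, a given weak neighborhood of $\theta$ contains every distribution in $\Xi$ whose interval probabilities are close enough to those of $\theta$. This proves (c).

Rounding outcomes to interval midpoints changes a mean by at most $1/(2k)$. So $\Pi_n(\mu\ge x)$ lies between the upper tails of the rounded mean at $x+1/k$ and $x-1/k$. Write $\mathrm{KL}^+_k$ for the categorical divergence function. For large $k$,
$$\mathrm{KL}^+(\theta,x-2/k)\le\mathrm{KL}_k^+(\theta,x-1/k),\qquad\mathrm{KL}_k^+(\theta,x+1/k)\le\mathrm{KL}^+(\theta,x+2/k).$$
For the first inequality, lift a categorical alternative using the conditional law of $\theta$ in each interval, or any law in a null interval. This preserves the divergence. The second follows from data processing and an arbitrarily small uniform admixture. Taking $k$ large and using (a) proves (b). ∎

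By monotonicity in $x$, continuity and a finite grid, one $W$ serves in (b) for all $x$ in any compact subinterval of $\mu(\Xi)$. The same argument covers the events $\{\mu>x\}$ and $\{\mu<x\}$. We use (b) in this form.

## Appendix B. Exploration and evidence

This appendix applies to both $\mathtt{TTTS}^*$ and $\mathtt{TTTS}^\beta$. Fix $\boldsymbol\theta\in\Theta$ and call its best arm 1. The tie-breaking order plays no role. Constants may depend on the instance, model, prior, costs and $\beta$. Constants in $O(\cdot)$ do not depend on $t$, $T$ or the small parameters $\varepsilon,\rho,\xi$.

The sampling rule does not involve $T$, so we let it run forever. Generate each arm's sequence of outcomes in advance. Let $\mathbb P_t$ condition on all these sequences and on the algorithm's randomization before period $t$. Set
$$\psi_i(t)=\mathbb P_t(I_t=i),\qquad p(t)=N(t)/t,$$
and let $Q_t$ be the posterior probability that the winner is not arm 1. Proposition 5(b) implies that every arm wins with positive probability, so the algorithm is well defined.

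Say that a statement holds *quickly* if it holds for all $t\ge t_0$, where $t_0$ is a random time with finite mean. This is the type of convergence used by Qin and Russo (2024). By the Azuma–Hoeffding inequality, a martingale with bounded increments starting at zero is quickly at most $\varepsilon t$ in absolute value. In particular, quickly,
$$\Big|N_i(t)-\sum_{s<t}\psi_i(s)\Big|\le\varepsilon t\quad\text{for all }i.\tag{5}$$

For a draw $\boldsymbol\lambda$ and $j\ne1$, put
$$A_1=-\log\Pi_1(\mu\le\mu(\lambda_1)),\qquad B_j=-\log\Pi_j(\mu\ge\mu(\lambda_j)).$$
Under an unconditioned draw, these variables are independent and each exceeds $z$ with probability at most $e^{-z}$. Hence
$$\mathbb P_t\Big(\max_{j\ne1}(A_1+B_j)\ge z\Big)\le K(1+z)e^{-z}\qquad(z\ge0).\tag{6}$$

Let $x_0$ be the midpoint of $\mu_1$ and $\max_{j\ne1}\mu_j$. Choose $0<\eta<\mu_1-x_0$ such that $X=[\min_i\mu_i-\eta,\mu_1+\eta]$ lies in $\mu(\Xi)$. Choose open neighborhoods $O_i$ of $\theta_i$ on which $|\mu-\mu_i|<\eta$. Take them small enough that, on their product, every $C_k$ is within a factor of two of $C_k(\boldsymbol\theta)$. Define
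$$o_{i,n}=\Pi_{i,n}(O_i^c)/\Pi_{i,n}(O_i).$$

By Proposition 5(c), $\sum_{i,n}e^{\gamma n}o_{i,n}$ is integrable for some $\gamma>0$. So there is a square-integrable $W\ge1$, determined by the outcome sequences, such that
$$\Pi_{i,n}(O_i^c)\le e^{W-\gamma n}\quad\text{for all }i,n.\tag{7}$$
Enlarge $W$ so that Proposition 5(b) also holds with $\varepsilon=1$, for all arms and all $x\in X$. Put $m_0=\lceil(2W+\log(8K))/\gamma\rceil$, which is within constant factors of $W$. For $n\ge m_0$, the right side of (7) is at most $\min\{1/(8K),e^{-\gamma n/2}\}$.

**Lemma 6** *The probability of deploying a wrong arm is $o(1/T)$.*

**Proof** Let $S=\prod_i(1+\sum_no_{i,n})$. Its factors are independent and integrable, so $\mathbb ES<\infty$. At every time,
$$1-Q_t\ge\prod_i\Pi_i(O_i)\ge1/S.$$
A wrong deployment requires $1-Q_t\le1/T$, and hence $S\ge T$. Finally, $T\,\mathbb P(S\ge T)\to0$. ∎

**Lemma 7** *There are constants $R,\kappa>0$ with the following property. Call arm $i$ lagging if $N_i(t)\le R(m(t)+W)$. If $N_1(t)\ge m_0$, a lagging arm is measured with $\mathbb P_t$-probability at least $\kappa/(2+m(t))$. If $m(t)\ge m_0$, this probability is at least $\kappa$.*

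**Proof** Write $m=m(t)$. We first show that
$$-\log Q_t=O(m+W).\tag{8}$$
If $N_j=m$ for some $j\ne1$, use the event that $\mu(\lambda_j)>\mu_1+\eta$ and $\lambda_1\in O_1$. Otherwise $N_1=m$ and $N_2\ge m_0$, and we use the event that $\mu(\lambda_1)<\mu_2-\eta$ and $\lambda_2\in O_2$. In either case, (7) and Proposition 5(b) give (8).

With probability at least $7/8$, every arm with $N_i\ge m_0$ has its first draw in $O_i$. Then the leader is arm 1 or has fewer than $m_0$ measurements. In the latter case it is lagging, provided $R$ is large.

Suppose the leader is arm 1. The second draw is conditioned on an event of probability $Q_t$. So with conditional probability at least $7/8$, both surprises are at most $\log(8K/Q_t)=O(m+W)$. Since $\mu(\lambda_J)\ge\mu(\lambda_1)$, either $\mu(\lambda_1)\le x_0$ or $\mu(\lambda_J)\ge x_0$. By (7), the corresponding arm $i\in\{1,J\}$ has surprise at least $\gamma N_i-W$. It is therefore lagging.

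Thus one of the top two is lagging with probability at least $1/2$. Each of them is measured with probability at least $1/(2+m)$ under (2), and at least $\min\{\beta,1-\beta\}$ under a constant coin. This proves the first claim, and the second for a constant coin.

Now let $m\ge m_0$. On the events above, the leader is arm 1 and the sampled costs are correct within a factor of two. The lagging arm we found has surprise at least $\gamma m/2$, while $A+B=O(m)$. The coin (2) therefore selects it with probability bounded below by a constant. ∎

**Lemma 8** *There is a constant $\delta>0$ such that $m(t)\ge\delta t$ quickly.*

**Proof** Let $t_1$ be the first time at which $m(t)\ge m_0$. We bound its mean, first conditionally on the outcome sequences, with the following observation. Suppose an event has probability at least $q$ in every period of a predictable class and can occur at most $k$ times. Then the class contains at most $k/q$ periods in expectation.

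The periods before $t_1$ fall into three classes.

1. *$N_1\ge m_0$.* By Lemma 7, an arm with $O(m_0)$ measurements is measured with probability at least $\kappa/(2+m_0)$. This can happen $O(m_0)$ times, so the expected number of periods is $O(m_0^2)$.

2. *$N_1<m_0$, and $\Pi_j(\mu\ge x_0)>1/(8K)$ for some $j\ne1$.* Then $N_j<m_0$. With probability at least $7/(64K)$, arm $j$ draws a quality of at least $x_0$ and all arms with $N_i\ge m_0$ draw below $x_0$. The leader then has fewer than $m_0$ measurements. It is measured with probability at least a constant times $1/(2+m_0)$. The expected number of periods is again $O(m_0^2)$.

3. *$N_1=n<m_0$, and there is no such $j$.* Arm 1 leads with probability at least $(7/8)/(1+o_{1,n})$. Since $m(t)\le n$, it is then measured with probability at least a constant times $1/(2+n)$. For each $n$, the expected number of periods is $O((2+n)(1+o_{1,n}))$.

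Summing and taking expectations gives
$$\mathbb Et_1=O\Big(\mathbb Em_0^2+\sum_n(2+n)\,\mathbb Eo_{1,n}\Big)<\infty.$$

After $t_1$, each period measures a lagging arm with probability at least $\kappa$. By Azuma–Hoeffding, quickly there have been at least $\kappa t/4$ such measurements in $[t_1,t)$. Each went to an arm whose count was $O(m(t))$, because $m$ is nondecreasing and $W=O(m_0)$. There can be only $O(m(t))$ measurements of this kind. ∎

Let $\mathcal P$ be the compact set of probability vectors whose coordinates are all at least $\delta$. The function $Z$ is homogeneous, Lipschitz and nondecreasing in each coordinate. By Proposition 5(a), it is bounded away from zero on $\mathcal P$. Abbreviate
$$a(x)=\mathrm{KL}^-(\theta_1,x),\qquad b_j(x)=\mathrm{KL}^+(\theta_j,x).$$

**Lemma 9** *For every small $\varepsilon>0$, the following hold quickly, with $N=N(t)$. First,*
$$|\log Q_t+Z(N)|\le\varepsilon t.\tag{9}$$
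*Second, with $\mathbb P_t$-probability at least $1-\varepsilon$, the leader is arm 1, every sampled cost has relative error at most $\varepsilon$, and some $x\in[\mu_J,\mu_1]$ satisfies*
$$A\ge N_1a(x)-\varepsilon t,\qquad B\ge N_Jb_J(x)-\varepsilon t,\qquad A+B\le Z(N)+\varepsilon t.\tag{10}$$

**Proof** The claims about the first draw follow from Lemma 8, Assumption 1, and the argument for (7) applied to smaller neighborhoods.

Put $\varepsilon'=\varepsilon/3$. Quickly, all errors in Proposition 5(b) are at most $\varepsilon't$, uniformly over arms and $x\in X$. Choose $j$ and $x$ attaining $Z(N)$. The event $\mu(\lambda_1)<x<\mu(\lambda_j)$ shows that
$$Q_t\ge e^{-Z(N)-2\varepsilon't}.\tag{11}$$

Conversely, consider any draw with $\mu(\lambda_j)\ge\mu(\lambda_1)$. Let $x$ be the point of $[\mu_j,\mu_1]$ closest to $\mu(\lambda_j)$. Either $\mu(\lambda_1)\le x$ or $a(x)=0$. Likewise, either $\mu(\lambda_j)\ge x$ or $b_j(x)=0$. Hence
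$$A_1\ge N_1a(x)-\varepsilon't,\qquad B_j\ge N_jb_j(x)-\varepsilon't.$$
This gives the first two inequalities in (10). It also shows that $A_1+B_j\ge Z(N)-2\varepsilon't$ whenever $j\ne1$ wins. Together with (6) and (11), this proves (9).

Finally, by (6) and (11), the last inequality in (10) fails for the conditioned draw with probability $O(te^{-\varepsilon't})$. ∎

## Appendix C. The cost of top-two sampling

**Proof of Theorem 2** We prove that $\limsup_T\mathrm{Cost}_{\boldsymbol\theta}/\log T\le V$ on every instance. The algorithm is then uniformly good, and Appendix D supplies the matching lower bound. Lemma 6 already handles the post-experiment cost.

*The potential.* Write $C=(C_i(\boldsymbol\theta))_i$ and
$$G(p)=\frac1V-\frac{Z(p)}{\langle C,p\rangle}\ge0.$$
The minimizers of (1) form a nonempty compact set. Their coordinates are positive, since $Z_j$ vanishes when either argument does. For a minimizer $n$, let $w_i=C_in_i/V$ be its cost shares, and define
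$$\phi_w(p)=\sum_iw_i\log\frac{w_i\langle C,p\rangle}{C_ip_i},\qquad\Phi(p)=\min_w\phi_w(p).$$
The minimum ranges over the cost shares of all minimizers.

Each $\phi_w$ is a relative entropy and is unchanged when $p$ is rescaled. Its first two derivatives are bounded, uniformly in $w$, where all coordinates are at least $\delta$. On $\mathcal P$, both $G$ and $\Phi$ are Lipschitz and nonnegative. Both vanish exactly when $p$ is proportional to a minimizer.

*One period.* We claim that there is a constant $\kappa>0$ such that, for every small $\varepsilon$, quickly and for all $w$,
$$\langle\nabla\phi_w(p(t)),\psi(t)\rangle\le-\kappa G(p(t))+O(\varepsilon).\tag{12}$$
Write $p=p(t)$ and
$$v_i=-\partial_i\phi_w(p)=\frac{w_i}{p_i}-\frac{C_i}{\langle C,p\rangle}.$$
Work on the event of Lemma 9, and put $D=A/C_1+B/C_J$. By (10), $|A+B-tZ(p)|\le2\varepsilon t$. So $D/t$ lies between two positive constants. By Lemma 8, quickly, the coin selects arms 1 and $J$ with probabilities within $O(\varepsilon)$ of $A/(C_1D)$ and $B/(C_JD)$. Using (10) again,
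$$\begin{aligned}\frac{A}{C_1}v_1+\frac{B}{C_J}v_J&=\frac{An_1}{Vp_1}+\frac{Bn_J}{Vp_J}-\frac{A+B}{\langle C,p\rangle}\\&\ge t\Big(\frac{n_1a(x)+n_Jb_J(x)}{V}-\frac{Z(p)}{\langle C,p\rangle}-O(\varepsilon)\Big)\\&\ge t\big(G(p)-O(\varepsilon)\big).\end{aligned}$$
The last step uses $Z_J(n)\ge1$. Dividing by $D$ and averaging gives (12), because the $v_i$ are bounded and the exceptional event has probability at most $\varepsilon$.

*Convergence.* Fix a small $\rho>0$ and set $\varepsilon=\rho^2$. Let $t_0\ge1/\rho$ be an integrable integer time after which (5) and (12) hold and $p(t)\in\mathcal P$. Starting at $t_0$, divide time into epochs $[t,t')$ with $t'=t+\lceil\rho t\rceil$. Within an epoch, $p$ moves by $O(\rho)$.

Take $w$ attaining $\Phi(p(t))$. Scale invariance, Taylor's theorem and (5) give
$$\begin{aligned}\Phi(p(t'))-\Phi(p(t))&\le\phi_w(N(t')/t)-\phi_w(N(t)/t)\\&=\frac1t\big\langle\nabla\phi_w(p(t)),N(t')-N(t)\big\rangle+O(\rho^2)\\&=\frac1t\sum_{s=t}^{t'-1}\big\langle\nabla\phi_w(p(s)),\psi(s)\big\rangle+O(\rho^2)\\&\le-\kappa\rho\,G(p(t))+O(\rho^2).\end{aligned}$$

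Fix $\xi>0$. By compactness, $G$ is bounded away from zero on $\{p\in\mathcal P:\Phi(p)\ge\xi\}$. For small enough $\rho$, every epoch starting in this set therefore lowers $\Phi$ by a fixed positive amount. We may also ensure that $\Phi$ varies by at most $\xi$ within any epoch.

Since $\Phi$ is bounded on $\mathcal P$, it stays at most $3\xi$ after a deterministic number of epochs. Each epoch at most doubles $t$, so this happens by a constant multiple of $t_0$. Using compactness once more, we conclude that for every $\xi>0$, quickly $G(p(t))\le\xi$.

*Stopping.* Combine the last conclusion with (9). For every $\xi\in(0,1)$, there is an integrable $t_\xi$ such that
$$-\log Q_t\ge(1-\xi)\frac{\langle C,N(t)\rangle}{V}\qquad\text{for }t\ge t_\xi.$$
While the experiment continues, $Q_t>1/T$. Applying this at $t=\tau-1$ when $\tau>t_\xi$ yields
$$\langle C,N(\tau)\rangle\le\frac{V\log T}{1-\xi}+(1+t_\xi)\max_iC_i,$$
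and this bound is immediate when $\tau\le t_\xi$. The time $t_\xi$ does not depend on $T$. Take expectations, divide by $\log T$, and let $T\to\infty$ and then $\xi\to0$. ∎

**Proof of Theorem 3** On every instance, Lemma 8 and (9) show that quickly $-\log Q_t$ is at least a constant times $t$. Thus $\mathbb E\tau=O(\log T)$. With Lemma 6, this proves the first assertion.

Let $n$ be balanced, $L=\sum_in_i$ and $q=n/L$. Then $q_1=\beta$, and $Z_j(q)=1/L$ for all $j\ne1$. Lemma 9 and (5) give $|p_1(t)-\beta|\le3\varepsilon$ quickly.

Fix a small $\xi>0$, and take $\varepsilon$ sufficiently small in terms of $\xi$. Suppose that $p_j(t)\ge q_j+\xi$ for some $j\ne1$. Then some $k\notin\{1,j\}$ has $p_k(t)\le q_k-\xi/(2K)$. By minimality of $n_k$,
$$Z_k\big(\beta,\,q_k-\xi/(2K)\big)<1/L=Z_j(q).$$
Monotonicity and Lipschitz continuity now give $Z_j(p(t))>Z(p(t))+3\varepsilon$. On the event of Lemma 9, however, (10) implies $Z_J(p(t))\le Z(p(t))+3\varepsilon$. Hence $\psi_j(t)\le\varepsilon$ in every such period.

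Let $t_0$ be an integrable time after which these statements and (5) hold. For $t>t_0$, go back to the last $s\in[t_0,t)$ with $p_j(s)<q_j+\xi$, or to $t_0$ if there is none. By (5),
$$N_j(t)\le t_0+1+(q_j+\xi)t+3\varepsilon t.$$
The coordinates of both $p(t)$ and $q$ sum to one. So quickly $p(t)=q+O(\xi)$, and by (9), quickly $-t^{-1}\log Q_t=1/L+O(\xi)$.

The stopping argument above now gives $\limsup_T\mathbb E[N_i(\tau)]/\log T\le n_i$. Almost surely, for all large $T$, stopping is triggered by arm 1, by the proof of Lemma 6. Since every $Q_t$ is positive, $\tau\to\infty$. It follows that $\tau/\log T\to L$ and $N_i(\tau)/\log T\to n_i$ almost surely. Fatou's lemma completes the proof. ∎

## Appendix D. The lower bound and its Lai–Robbins form

**Lemma 10** *For a uniformly good algorithm, every finite limit point $n$ of $\mathbb E_{\boldsymbol\theta}[N(\tau)]/\log T$ satisfies $Z(n)\ge1$.*

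**Proof** Let $\boldsymbol\lambda\in\Theta$ have a best arm other than 1, with all $\mathrm{KL}(\theta_i,\lambda_i)$ finite. Put $E=\{\tau\le T/2,\ \hat I_\tau=1\}$. Assumptions 1 and 2 and Markov's inequality give
$$\mathbb P_{\boldsymbol\theta}(E^c)+\mathbb P_{\boldsymbol\lambda}(E)\le T^{-1+o(1)}.$$
The Bretagnolle–Huber inequality and the chain rule (Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1) bound the left side below by
$$\tfrac12\exp\Big(-\sum_i\mathbb E_{\boldsymbol\theta}[N_i(\tau)]\,\mathrm{KL}(\theta_i,\lambda_i)\Big).$$
Here periods after $\tau$ are treated as uninformative actions. Therefore $\sum_in_i\mathrm{KL}(\theta_i,\lambda_i)\ge1$.

Fix $j\ne1$ and $x\in[\mu_j,\mu_1]$. By Proposition 5(a), we can choose $\mu(\lambda_1)<x<\mu(\lambda_j)$ with divergences arbitrarily close to $a(x)$ and $b_j(x)$. Leave the other arms unchanged. If the highest quality is now tied, some arm outside $\{1,j\}$ attains it. Raise that arm's quality at an arbitrarily small divergence, again by Proposition 5(a). The resulting instance lies in $\Theta$, so $n_1a(x)+n_jb_j(x)\ge1$. ∎

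**Proof of Theorem 1** Along any sequence of populations with bounded normalized cost, $\mathbb E[N(\tau)]/\log T$ is bounded, because every $C_i$ is positive. Lemma 10 therefore gives $\liminf_T\mathrm{Cost}_{\boldsymbol\theta}/\log T\ge V$ for every uniformly good algorithm. Appendix C attains $V$, so $\mathrm{NC}^*_{\boldsymbol\theta}=V$.

A minimizer $n$ of (1) is balanced, since otherwise some $n_j$ could be lowered. Its coordinates are positive, the functions $Z_j$ are concave, and $2n$ is strictly feasible. The Karush–Kuhn–Tucker conditions thus provide multipliers $\nu_j\ge0$ and supergradients $(u_j,y_j)$ of $Z_j$ at $(n_1,n_j)$ with
$$C_1=\sum_{j\ne1}\nu_ju_j,\qquad C_j=\nu_jy_j.$$
By homogeneity, $u_jn_1+y_jn_j=Z_j(n)=1$. Hence
$$V=\sum_{j\ne1}\nu_j=\sum_{j\ne1}C_j/y_j.$$
We have $y_j>0$ because $C_j>0$. Also $y_j\le b_j(\mu_1)$, which is a Lipschitz constant for $Z_j$ in its second argument. Since $b_j$ is continuous and $b_j(\mu_j)=0$, some $\bar x_j\in(\mu_j,\mu_1]$ satisfies $b_j(\bar x_j)=y_j$. ∎

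**Proof of Corollary 4** Pass to a subsequence along which $\mathbb E[N(\tau)]/\log T$ converges. By Lemma 10, its limit satisfies $Z\ge1$. Lowering each suboptimal coordinate as far as this constraint allows gives a balanced allocation with no greater length or regret. Theorem 3 attains the pair associated with every balanced allocation. ∎
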